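# Elliptical symmetry suffices for instrumental variable estimation under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the causal effect of a confounded treatment on a survival time $T$ that is censored by a dependent time $C$. Crommen, Beyhum and Van Keilegom identify this effect by combining a linear control function with bivariate Gaussian errors. A linear control function is already justified by elliptical symmetry, and we ask whether the same symmetry also resolves the dependent censoring. It does. We prove that every bivariate elliptical distribution with unbounded support is determined, among all elliptical distributions, by the law of the minimum and the censoring indicator. The radial distribution is unknown, and no density, moment, tail regularity or covariate is required. The causal effect, the association parameter and both margins are therefore identified, even if the radial distribution varies arbitrarily with the treatment and the instrument. We also construct an estimator that is consistent and asymptotically normal at the rate $\sqrt n$ without knowledge of the radial distribution. The rank condition behind this rate is proved rather than assumed.

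**Keywords:** dependent censoring, instrumental variable, control function, elliptical distribution, identifiability.

## 1 Introduction

A study of the effect of a treatment $Z$ on a log survival time $T$ can face two problems at once. The treatment may be related to the unobserved heterogeneity $u_T$ in $T$. In addition, the log censoring time $C$, with heterogeneity $u_C$, may depend on $T$, while only $Y=\min\{T,C\}$ and $\Delta=1(T\le C)$ are recorded. Crommen, Beyhum and Van Keilegom (2024), henceforth CBV, treat the first problem with a control function that enters $(u_T,u_C)$ linearly. They treat the second by taking the remaining errors to be bivariate normal.

For a continuous treatment with first-stage error $\nu$, both assumptions follow from joint normality of $(u_T,u_C,\nu)$. The first, however, uses only the elliptical contours of that distribution. Does the symmetry that justifies the control function also take care of the censoring? We show that it does, so that the association between $T$ and $C$ can be identified without a parametric family for the errors.

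### 1.1 Approach

After a linear change of coordinates, an elliptical pair is a uniform point on a circle with a fixed center and a random radius $R$. The value of $\Delta$ and the sign of $Y$ divide the plane into four sectors. The data thus provide four tails, all driven by the same unknown law of $R$. Comparing them identifies the shape of the ellipses at first order and their center at second order.

The Gaussian proof takes limits of ratios of densities. Here there may be no density, and ratios of tails need not converge, so we work with moments of order $s$. If $R$ has an infinite moment, then $s\mapsto \mathbb E R^s$ has a singularity on the real axis, and two different models with the same observable law would remove it. If all moments are finite, we let $s\to\infty$ and use an ordering of moment sequences that is preserved by positive shifts.

For estimation, we construct bounded functions of $(Y,\Delta)$ with mean zero on every circle. They give moment conditions that hold for every law of $R$. A linearized form of the identification argument shows that their Jacobian has full rank.

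### 1.2 Related literature

Without restrictions, the law of $(Y,\Delta)$ does not determine that of $(T,C)$ (Tsiatis, 1975). The closest precedents to our main theorem are Nádas (1971) and Basu and Ghosh (1978), who proved that it does so in the bivariate normal family. Heckman and Honoré (1990) give the corresponding result for the Roy model. Deresa and Van Keilegom (2020) added covariates, and CBV added confounding. Deresa and Van Keilegom (2021) and Willems et al. (2024) transform the time scale but keep the errors Gaussian. Student errors have been used in parametric selection models (Marchenko and Genton, 2012). We know of no earlier identification result for an unknown elliptical generator.

A second line of work uses copulas. The copula is known in Zheng and Klein (1995), while the copula and both margins are parametric in Czado and Van Keilegom (2023). Deresa and Van Keilegom (2024) and, with an instrument, Crommen et al. (2025) allow a Cox model for $T$. They keep the copula and the margin of $C$ parametric.

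A third line obtains nonparametric identification from regressors. Heckman and Honoré (1989) and Lee and Lewbel (2013) use continuous regressors that leave the error distribution unchanged. Tedesco (2026) identifies an unknown Archimedean copula and both margins from a covariate that affects neither $T$ nor the copula. These models and ours are not nested. Our argument works at a single value of the regressors and needs no such invariance.

Several of our tools are borrowed. That the tails of a regularly varying elliptical law reflect its correlation is familiar from Hult and Lindskog (2002). Our use of Mellin transforms is in the spirit of Mercerian theorems (Bingham et al., 1987, Chapter 5). Estimating functions that are unbiased for every mixing distribution are a standard semiparametric device (Bickel et al., 1993). The preliminary estimator follows Wolfowitz (1957), and the first-step correction follows Newey and McFadden (1994), as in CBV.

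### 1.3 Outline

Section 2 presents the model and the distributions needed later. Section 3 states the results on identification, consistency and asymptotic normality. Appendix A contains technical lemmas, and Appendix B proves the three theorems.

## 2 The model

### 2.1 Model specification

Let $X$ be a vector of covariates that includes an intercept, let $\tilde W$ be an instrument, and put $W=(X^\top,\tilde W)^\top$. The control function $V=g_\gamma(Z,W)$ is known up to a parameter $\gamma$. The regression equations are those of CBV:

$$
\begin{aligned}
T&=X^\top\beta_T+Z\alpha_T+V\lambda_T+\epsilon_T,\\
C&=X^\top\beta_C+Z\alpha_C+V\lambda_C+\epsilon_C .
\end{aligned}\tag{1}
$$

The causal effect of interest is $\alpha_T$. Stars denote true parameter values.

Throughout, $\omega$ is uniform on the unit circle. A random vector is called *elliptical* if it is distributed as $\mu+R\,\Sigma^{1/2}\omega$, where $\Sigma$ is positive definite and $R\ge0$ is independent of $\omega$. Its association parameter is $\rho=\Sigma_{12}/(\Sigma_{11}\Sigma_{22})^{1/2}$, which is the correlation when second moments exist. We assume:

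* **(A1)** $(\epsilon_T,\epsilon_C)^\top=R\,\Sigma^{1/2}\omega$, where $\Sigma$ is positive definite, $R>0$, and $\omega$ is independent of $(R,W,Z)$. The conditional law of $R$ given $(W,Z)$ has unbounded support almost surely.
* **(A2)** No nontrivial linear combination of the entries of $(X^\top,Z,V)$ vanishes almost surely.
* **(A3)** $\gamma^*$ is identified.

The law $\Pi$ of $(R,W,Z)$ is otherwise unrestricted. The model of CBV is the special case in which $R^2$ is $\chi^2_2$ and independent of $(W,Z)$. Assumption (A1) also covers Student, Cauchy and Laplace errors, all scale mixtures of normals, and singular laws.

### 2.2 Control function

Suppose that $Z=W^\top\gamma+\nu$, where $(u_T,u_C,\nu)$ is independent of $W$ and has a positive, centered elliptical density on $\mathbb R^3$. One can then write $(u_T,u_C)=(\lambda_T,\lambda_C)\nu+\epsilon^\top$ in such a way that $(\Sigma^{-1/2}\epsilon,\nu)$ is spherical for some $\Sigma$ (Cambanis et al., 1981). Invariance under rotations of the first two coordinates gives (1) and (A1), with $V=Z-W^\top\gamma$.

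In this example, $\epsilon$ is independent of $\nu$ only in the Gaussian case (Kelker, 1970). It is therefore essential that (A1) lets $R$ depend on $(W,Z)$. For a binary treatment, any of the control functions considered by CBV may be used in (1), for instance $V=Z-\mathbb P(Z=1\mid W)$.

### 2.3 Useful distributions and definitions

Consider one elliptical pair $(T,C)$, without covariates. By rotating or reflecting $\omega$ and rescaling $R$, we can replace $\Sigma^{1/2}$ by the matrix with rows $(1,-k_1)$ and $(1,k_0)$, where

$$k_1=\frac{\Sigma_{11}-\Sigma_{12}}{\sqrt{\det\Sigma}},\qquad k_0=\frac{\Sigma_{22}-\Sigma_{12}}{\sqrt{\det\Sigma}},\qquad k_0+k_1>0 .$$

We use this normalization from now on, also in (A1). For a unique $c\in\mathbb R^2$, the point $Q=c+R\omega$ satisfies

$$T=Q_1-k_1Q_2,\quad C=Q_1+k_0Q_2,\quad \Delta=1(Q_2\ge0),\quad Y=Q_1-k_\Delta|Q_2|. \tag{2}$$

The law of $(T,C)$ is thus described by the law $G$ of $R$ and by

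$$\xi=(c,k_0,k_1)\in\Xi=\{k_0+k_1>0\}.$$

In these terms, $\rho=(1-k_0k_1)/\{(1+k_0^2)(1+k_1^2)\}^{1/2}$.

The letter $K$ denotes a positive constant that may change between occurrences. The variable $Y$ is a Lipschitz, positively homogeneous function of $Q$ that equals 1 at $(1,0)$. Hence, uniformly for $\xi$ in a compact set,

$$|Y|\le K(1+R),\qquad Y\ge R/2-K\ \text{ if $\omega$ lies in a fixed arc around }(1,0).\tag{3}$$

**Means over circles.** Write $\mathcal M_\xi q(r)=\mathbb E[q(Y,\Delta)\mid R=r]$. For a unit vector $e$ and $|a|\le1/2$, let

$$J(e,a)=\{1-|a|^2+(a\cdot e)^2\}^{1/2},\qquad L(e,a)=a\cdot e+J(e,a).$$

Take $r>2|c|$ and $a=c/r$. The circle $c+r\omega$ meets the ray in direction $e$ at $rLe$, and its outward unit normal there has inner product $J$ with $e$. The direction of $Q$ therefore has density $L/J$ with respect to the uniform law. With $\delta=1(\omega_2\ge0)$, and $L,J$ evaluated at $(\omega,c/r)$,

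$$\mathcal M_\xi q(r)=\mathbb E\big[q\big(rL\,(\omega_1-k_\delta|\omega_2|),\delta\big)\,L/J\big].\tag{4}$$

**The four tails.** For $j=(\delta,\pm)$ with $\delta\in\{0,1\}$, define the observable variable

$$H_j=(\pm Y)_+\,1(\Delta=\delta).$$

On the unit circle, let $h_j(e)=\{\pm(e_1-k_\delta|e_2|)\}_+$ if $1(e_2\ge0)=\delta$, and let $h_j(e)=0$ otherwise. We set $0^s=0$ for every complex $s$. By (4), for $\operatorname{Re}s>-1$ and $r>2|c|$,

$$\kappa_j(s,r):=\mathbb E[H_j^s\mid R=r]=r^sF_j(s,c/r),\qquad F_j(s,a)=\mathbb E\big[h_j(\omega)^sL^{s+1}/J\big].\tag{5}$$

We also put $A_j(s)=\mathbb E[h_j(\omega)^s]$ and $B_j(s)=\mathbb E[\omega\,h_j(\omega)^s]$.

**Sub-densities.** Let $x=y-c_1$, $d_\delta=(2\delta-1)c_2$ and $\underline r(y)=(x^2+c_2^2)^{1/2}$. The points $Q$ with $(Y,\Delta)=(y,\delta)$ form a ray. Their squared distance from $c$ is $(x+k_\delta t)^2+(t-d_\delta)^2$, where $t=|Q_2|$.

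If $r>\underline r(y)$, the ray meets the circle exactly once. A change of variables from the angle of $\omega$ to $y$ then shows that the sub-density of $(Y,\Delta)$ given $R=r$ is

$$p_\delta(y,r)=\frac1{2\pi}\big\{(1+k_\delta^2)r^2-(x+k_\delta d_\delta)^2\big\}^{-1/2}.\tag{6}$$

If $k_\delta x>d_\delta$, the ray moves away from $c$. In that case the sub-density vanishes for $r<\underline r(y)$, and $p_\delta(y,\underline r(y))=\{2\pi(k_\delta x-d_\delta)\}^{-1}$ is finite.

## 3 Model identification and estimation

### 3.1 Identification of the model

The main result concerns a single bivariate distribution.

**Theorem 1.** *Let $(T,C)$ and $(T',C')$ be elliptical with parameters $(\xi,G)$ and $(\xi',G')$, and let $G$ have unbounded support. If $(Y,\Delta)$ and $(Y',\Delta')$ have the same law, then $\xi=\xi'$ and $G=G'$.*

The proof is in Appendix B. By (3), the support condition says exactly that $Y$ is unbounded. Changing signs gives the same theorem for the maximum and its label, that is, for the two-sector Roy model.

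For model (1), let $\theta=(\beta_T,\alpha_T,\lambda_T,\beta_C,\alpha_C,\lambda_C,k_0,k_1)$. Given $(W,Z)=(w,z)$, the pair $(T,C)$ is elliptical with a parameter that we denote by $\xi(w,z;\gamma,\theta)$.

**Corollary 1.** *Under (A1)–(A3), $\theta^*$ and $\Pi^*$ are identified. In particular, so are $\alpha_T$, $\rho$ and the joint law of $(T,C)$ given $(W,Z)$.*

Indeed, Theorem 1 applied conditionally gives $(k_0,k_1)$, the conditional law of $R$, and the conditional center $(\mu_T,\mu_C)(W,Z)$. By (A2) and (A3), the center determines the regression coefficients.

Since the center is recovered separately at each $(w,z)$, identification of $\alpha_T$ survives if $\Sigma$ depends on $(W,Z)$ and the form of $V$ is unknown. It is enough that $\mathbb E[WV]=0$ and that $\mathbb E[W(X^\top,Z)]$ exists and is invertible, because then

$$(\beta_T^\top,\alpha_T)^\top=\mathbb E[W(X^\top,Z)]^{-1}\,\mathbb E[W\mu_T(W,Z)].$$

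Central symmetry cannot replace ellipticity in Theorem 1. Let $N$ be standard normal, let $I$ be an independent fair Bernoulli variable, and take $(T,C)=(N+tI,\,N+t(1-I))$ with $t>0$. The center is $(t/2,t/2)$, whereas $(Y,\Delta)=(N,1-I)$ for every $t$. The support condition cannot simply be deleted either, since a law on a disc inside $\{T>C\}$ does not reveal the location of $T$.

### 3.2 Estimation of the model parameters

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(Y,\Delta,W,Z)$, where $(W,Z)$ takes values in a closed set $\mathcal W$. We add:

* **(A4)** $\gamma^*$ and $\theta^*$ are interior points of compact sets $\Gamma$ and $\Theta\subset\{k_0+k_1>0\}$. The functions $g_\gamma$ and $\nabla_\gamma g_\gamma$ are continuous on $\Gamma\times\mathcal W$. A consistent first-step estimator $\hat\gamma\in\Gamma$ is available.

Let $P_{\gamma,\theta,\Pi}$ be the law of $O$ under (1), where $\Pi$ is any law on $[0,\infty)\times\mathcal W$. The preliminary estimator $(\tilde\theta,\tilde\Pi)$ minimizes, to within $1/n$, the bounded Lipschitz distance between $P_{\hat\gamma,\theta,\Pi}$ and the empirical law.

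We refine $\tilde\theta$ with moment conditions that do not involve $\Pi$. Take a smooth function $q(y,\delta)$ with compact support far enough from $y=0$. When $k_1>0$, a linear Volterra equation gives a bounded function $f$ such that $\Delta f(Y)$ and $q(Y,\Delta)$ have the same mean on every circle. When $k_0>0$, the same holds with $1-\Delta$ in place of $\Delta$. From these differences, Appendix A constructs a fixed sequence $\psi_1,\psi_2,\dots$ with

$$\mathcal M_\xi\,\psi_l(\cdot,\cdot\,;\xi)(r)=0\qquad\text{for all }\xi\in\Xi,\ r>0 .$$

Enumerate the products $1\{(w,z)\in E\}\,\psi_l(y,\delta;\xi(w,z;\gamma,\theta))$, where $E$ runs through the bounded boxes with rational corners. Scale the $i$th product by a positive constant so that, on $\Gamma\times\Theta$, it is bounded by $2^{-i}$ and its gradient in $(\gamma,\theta)$ is bounded by $2^{-i}\log(2+|y|)$. This is possible by Lemma 5. Call the resulting $\ell^2$-valued function $\Psi(O,\gamma,\theta)$, and let $\bar\Psi$ be its sample mean.

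The final estimator $\hat\theta$ is the solution in $\Theta$ of

$$\nabla_\theta\|\bar\Psi(\hat\gamma,\theta)\|^2=0$$

that is nearest to $\tilde\theta$. If there is no solution, we set $\hat\theta=\tilde\theta$. All choices are taken to be measurable.

### 3.3 Consistency and asymptotic normality

**Theorem 2.** *Under (A1)–(A4), $\tilde\theta\to\theta^*$ and $\tilde\Pi\to\Pi^*$ weakly, both in probability.*

For the limit distribution we need one more assumption:

* **(A5)** $\mathbb E|Y|^\varepsilon<\infty$ for some $\varepsilon>0$. Moreover, $\sqrt n(\hat\gamma-\gamma^*)=n^{-1/2}\sum_i\iota(W_i,Z_i)+o_p(1)$, where $\iota$ has mean zero and finite variance.

Let $\Omega_\theta=\mathbb E\nabla_\theta\Psi(O,\gamma^*,\theta^*)$ and $\Omega_\gamma=\mathbb E\nabla_\gamma\Psi(O,\gamma^*,\theta^*)$.

**Theorem 3.** *Under (A1)–(A5), the matrix $\Omega_\theta^\top\Omega_\theta$ is nonsingular and $\sqrt n(\hat\theta-\theta^*)\to N(0,\Sigma_\theta)$ in distribution, where*

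$$\Sigma_\theta=(\Omega_\theta^\top\Omega_\theta)^{-1}\operatorname{Var}\!\big[\Omega_\theta^\top\{\Psi(O,\gamma^*,\theta^*)+\Omega_\gamma\,\iota(W,Z)\}\big](\Omega_\theta^\top\Omega_\theta)^{-1}.$$

Thus, although Theorem 1 is proved from the tails, the causal effect is estimable at the same rate as in the Gaussian model.

### 3.4 Estimation of the asymptotic variance

Suppose that estimates $\hat\iota_i$ satisfy $n^{-1}\sum_i|\hat\iota_i-\iota(W_i,Z_i)|^2\to0$ in probability. Replacing the expectations in $\Sigma_\theta$ by sample means at $(\hat\gamma,\hat\theta)$ then gives a consistent estimator, by the uniform laws of large numbers used in the proof of Theorem 3. The delta method gives intervals for $\rho$.

## Future research

Three matters are left open. First, we have not settled identification for elliptical laws with bounded support under which both values of $\Delta$ occur. Second, the proofs use both tails of $Y$, so they do not cover follow-up that ends at a fixed date. Third, the estimator establishes the rate, but it is not claimed to be efficient and has not been studied numerically.

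## Appendix A. Technical lemmas

Lemmas 1–3 are used for Theorem 1, and Lemmas 1, 2, 4 and 5 for Theorem 3. We also use the following classical result (Widder, 1941, Chapter II, Theorem 5b).

**Landau's theorem.** *Let $m(s)=\int r^s\,d\mu(r)$, where $\mu$ is a finite positive measure on $[1,\infty)$. If the abscissa of convergence $s^*$ is finite, then $m$ has no analytic continuation from $\{\operatorname{Re}s<s^*\}$ to a neighborhood of $s^*$.*

At least one of $k_0,k_1$ is positive. Exchanging $T$ and $C$ exchanges them and reflects $Q_2$, so every statement made for $k_1>0$ has a mirror version for $k_0>0$.

**Lemma 1.** *The function $F_j(s,a)$ is analytic in $\operatorname{Re}s>-1$ and smooth in $a$. Locally uniformly in $s$,*

$$F_j(s,a)=A_j(s)+(s+1)B_j(s)\cdot a+O(|a|^2).\tag{7}$$

*For $\operatorname{Re}s>0$ and $j=(\delta,\pm)$,*

$$\partial_{k_\delta}F_j(s,a)=\mp s\,\mathbb E\big[|\omega_2|\,h_j(\omega)^{s-1}L^{s+1}/J\big].\tag{8}$$

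*Moreover, for real $s>-1$:*

1. *The ratio $A_{\delta,-}(s)/A_{\delta,+}(s)$ has a strictly positive derivative in $k_\delta$.*
2. *The four points $B_j(s)/A_j(s)$ are not collinear.*

*Proof.* Each $h_j$ is positive on an arc. It tends to 1 at one end and vanishes to first order at the other. This gives the stated regularity and (8). Expansion (7) follows from $L=1+a\cdot e+O(|a|^2)$ and $J=1+O(|a|^2)$.

With $\tau=\arctan k_\delta$, we have

$$A_{\delta,\pm}(s)=\frac1{2\pi\cos^s\tau}\int_{\pm\tau}^{\pi/2}\cos^st\,dt,$$

which proves item 1.

Suppose that a nonconstant affine function vanishes at all four points in item 2. It then has mean zero, under a positive weight, on each of four disjoint open arcs. It therefore has a zero in each arc. This is impossible, since a line meets a circle at most twice. ∎

Let $\bar h_j=\sup h_j$. This supremum is approached at a unique point $e_j$ of the closed arc. Explicitly, for $j=(\delta,\pm)$:

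* if $\pm k_\delta\ge0$, then $\bar h_j=1$ and $e_j=(\pm1,0)$;
* if $\pm k_\delta<0$, then $\bar h_j=(1+k_\delta^2)^{1/2}$ and $e_j=(\pm1,(2\delta-1)|k_\delta|)/\bar h_j$.

Thus $\bar h_{\delta,-}/\bar h_{\delta,+}$ is strictly increasing in $k_\delta$. If $k_1>0$, then $e_{1,+}=(1,0)$, $e_{1,-}$ and $e_{0,-}$ are three distinct points of the circle, so they are not collinear.

**Lemma 2.** *As $s\to\infty$ through real values and $a\to0$, at any relative speed,*

$$F_j^{1/s}\to\bar h_j,\qquad s^{-1}\nabla_a\log F_j\to e_j,\qquad s^{-1}\partial_{k_\delta}\log F_j\to\mp|(e_j)_2|/\bar h_j .$$

*Proof.* Outside a given neighborhood of $e_j$, we have $h_j\le\bar h_j-2\eta$ for some $\eta>0$. On some arc of positive length, we have $h_j\ge\bar h_j-\eta$. Since $L,J\to1$ uniformly, the probability measures with densities proportional to $h_j^sL^{s+1}/J$ and $h_j^{s-1}L^{s+1}/J$ both converge to the point mass at $e_j$.

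The first limit follows from $A_j(s)^{1/s}\to\bar h_j$. The second follows from $\nabla_a\log L=e+O(|a|)$ and $\nabla_a\log J=O(|a|)$. The third follows from (8). ∎

**Lemma 3.** *For fixed $\xi$, the law of $(Y,\Delta)$ determines $G$.*

*Proof.* Let $N=G-G'$ be the difference of two radial laws that give the same law of $(Y,\Delta)$, and put $\bar N(r)=N((r,\infty))$.

We can choose $\delta$ and one of the half-lines $\{x>0\}$, $\{x<0\}$ so that $k_\delta x>d_\delta$ on it. If $c_2\ne0$, take $d_\delta<0$ and $k_\delta x\ge0$. If $c_2=0$, take $k_\delta>0$ and $x>0$. On this half-line, $r=\underline r(y)$ runs through $(|c_2|,\infty)$.

By (6), $\int_{(r,\infty)}p_\delta(y,t)\,dN(t)=0$ for almost every such $y$. Integration by parts gives

$$\bar N(r)=\int_r^\infty\bar N(t)\,\frac{-\partial_tp_\delta(y,t)}{p_\delta(y,r)}\,dt .$$

The weight is a strictly positive probability density on $(r,\infty)$. The right side is continuous in $r$ by Scheffé's lemma, and the left side is right-continuous. Hence the identity holds for all $r>|c_2|$, and $\bar N$ is continuous there.

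Since $\bar N$ vanishes at infinity, $|\bar N|$ attains its maximum on $[r_1,\infty)$ for every $r_1>|c_2|$. A positive maximum would strictly exceed the weighted average, which is impossible. So $N$ is carried by $[0,|c_2|]$.

On all circles of radius at most $|c_2|$, the variable $Y$ is one and the same nonconstant linear function of $Q$. Consequently $\int\mathbb E e^{itr\omega_1}\,dN(r)=0$ for all $t$. All even moments of $N$ therefore vanish, and $N=0$ by the Weierstrass theorem. ∎

For the next two lemmas, let $U\subset\Xi$ be a closed ball on which $k_1>0$. A dot denotes differentiation with respect to $\xi$ in a direction $\dot\xi=(\dot c,\dot k_0,\dot k_1)$. We write

$$\bar y(r)=c_1+(r^2-c_2^2)^{1/2},\qquad \bar\phi(r)=\int_0^r|\partial_t\phi(t)|\,dt .$$

**Lemma 4.** *There are $y_0,r_0,K$, depending only on $U$, with the following property. For $\xi\in U$ and every $\phi\in C^1[0,\infty)$ that vanishes on $[0,r_0]$, there is a unique continuous $f=\mathcal S_\xi\phi$ that vanishes on $(-\infty,y_0]$ and satisfies $\mathcal M_\xi[\delta f(y)]=\phi$. For $r\ge r_0$,*

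$$|f(\bar y(r))|\le K\big(r|\partial_r\phi|+\bar\phi\big).\tag{9}$$

*Let $\mathcal D\phi$ be the derivative of $\mathcal M_\xi[\delta f(y)]$ in the direction $\dot\xi$, with $f$ held fixed. Then $\mathcal D\phi(r)$ is linear in $\phi$, depends only on $\phi$ on $[0,r]$, and satisfies*

$$|\mathcal D\phi-\dot c_1\partial_r\phi|\le K\Big\{|\dot c|\,\frac{|\partial_r\phi|+\bar\phi}{r}+|\dot k_1|\,\bar\phi\Big\}.\tag{10}$$

*Proof.* Write $p=p_1$. For $y_0$ large, (6) gives $\mathcal M_\xi[\delta f](r)=\int_{y_0}^{\bar y(r)}fp\,dy$ when $r\ge\underline r(y_0)$, and zero for smaller $r$.

On the range of integration, the expression in braces in (6) lies between $k_1^2r^2/2$ and $Kr^2$. Thus $p\asymp1/r$ and $\partial_rp<0$. Each derivative in $r$ or $c$ improves the bound on $p$ by a factor $1/r$, and a derivative in $k_1$ preserves it.

Choose $r_0>\max\{\underline r(y_0),\,2+2|c|\}$ for all $\xi\in U$. The required equation is equivalent to

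$$f(\bar y)\,p(\bar y,r)\,\partial_r\bar y=\partial_r\phi+\int_{y_0}^{\bar y}f\,|\partial_rp|\,dy .\tag{11}$$

In the variable $\bar y$, this is a Volterra equation of the second kind with a smooth nonnegative kernel. It has a unique continuous solution. The Neumann series shows that $|f|\le\mathcal S_\xi\bar\phi$, and hence

$$\int_{y_0}^{\bar y}|f|\,p\,dy\le\bar\phi(r).$$

Inserting this bound in (11) gives (9).

Differentiating in $\xi$ and using (11), we obtain

$$\mathcal D\phi=\frac{\dot{\bar y}}{\partial_r\bar y}\Big(\partial_r\phi-\int_{y_0}^{\bar y}f\,\partial_rp\,dy\Big)+\int_{y_0}^{\bar y}f\,\dot p\,dy .\tag{12}$$

Here $\dot{\bar y}/\partial_r\bar y=\dot c_1+O(|\dot c|/r)$, $|\partial_rp|\le Kp/r$, and $|\dot p|\le K(|\dot c|/r+|\dot k_1|)\,p$. These bounds give (10). ∎

Choose $y_1$ such that $|Y|<y_1$ whenever $R\le r_0$ and $\xi\in U$. Call $q(y,\delta)$ *admissible* if it is smooth in $y$ with compact support in $\{|y|>y_1\}$.

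**Lemma 5.** *Let $q$ be admissible, and put $\phi=\mathcal M_\xi q$ and $\psi(y,\delta;\xi)=q(y,\delta)-\delta\,\mathcal S_\xi\phi(y)$. Then $\psi$ is smooth in $(y,\xi)$. Uniformly on $U$, we have $|\psi|\le K$ and $|\nabla_\xi\psi|\le K\log(2+|y|)$. Moreover,*

$$\mathcal M_\xi\psi=0,\qquad \mathcal M_\xi\dot\psi=\mathcal D\phi-\dot\phi .$$

*Proof.* The function $\phi$ vanishes on $[0,r_0]$ and is smooth in $(r,\xi)$ by (4). For large $r$, it equals $\sum_\delta\int q\,p_\delta\,dy$, which is a smooth function of $(1/r,\xi)$. Hence $\dot\phi$ is bounded, and $\partial_r\phi$, $\partial_r^2\phi$ and $\partial_r\dot\phi$ are $O(r^{-2})$.

By (9), $f=\mathcal S_\xi\phi$ is bounded. It is smooth in $(y,\xi)$ because the coefficients of (11) are smooth. Differentiating $\mathcal M_\xi[\delta f]=\phi$ gives $\mathcal M_\xi[\delta\dot f]=\dot\phi-\mathcal D\phi$. This proves the second identity and shows that $\dot f=\mathcal S_\xi(\dot\phi-\mathcal D\phi)$.

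Since $f$ is bounded, (12) gives $\partial_r\mathcal D\phi=O(1/r)$. A second application of (9) yields $\dot f(y)=O(\log y)$. ∎

**The sequence $(\psi_l)$.** Cover $\Xi$ by the interiors of countably many balls $U$ as above, or their mirror versions. For each ball, choose a countable family of admissible functions such that every admissible $q$ is a $C^1$ limit of members supported in a common compact set. Multiply each resulting $\psi$ by a smooth function of $\xi$ that is positive in the interior of $U$ and zero elsewhere. These products form the sequence used in Section 3.2.

## Appendix B. Proofs of theorems

### Proof of Theorem 1

Primes refer to the second model. By (3), $R'$ is also unbounded, and

$$s^*=\sup\{s\ge0:\mathbb E|Y|^s<\infty\}\in[0,\infty]$$

is the supremum of the orders of the finite moments of both $R$ and $R'$. By Lemma 3, it suffices to prove that $\xi=\xi'$.

*Case 1: $s^*<\infty$.* Fix $r_1>1+2|c|+2|c'|$. Let $m(s)=\mathbb E[R^s;R>r_1]$, and define $m'$ likewise. For $-1<\operatorname{Re}s<s^*$,

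$$\mathbb E[H_j^s;H_j>1]=\mathbb E[\kappa_j(s,R);R>r_1]+\mathbb E[H_j^s;H_j>1,R\le r_1]-\mathbb E[H_j^s;H_j\le1,R>r_1].$$

The second term is entire. The third is analytic for $\operatorname{Re}s>-1$, because $\mathbb E[\kappa_j(\sigma,R);R>r_1]<\infty$ for $-1<\sigma<0$. By (5) and (7),

$$\mathbb E[H_j^s;H_j>1]=A_j(s)m(s)+(s+1)\,(B_j(s)\cdot c)\,m(s-1)+E_j(s),\tag{13}$$

where $E_j$ is analytic on $-1<\operatorname{Re}s<s^*+2$. The left side is the same in both models.

It follows that $A_jm-A_j'm'$ continues analytically to a neighborhood of $s^*$ for every $j$. Suppose that $k_\delta\ne k_\delta'$. By Lemma 1(1), the two equations with $j=(\delta,+)$ and $j=(\delta,-)$ have a nonzero determinant at $s^*$. Solving them continues $m$ to a neighborhood of $s^*$, contrary to Landau's theorem.

Hence $k_\delta=k_\delta'$ for both $\delta$, so that $A_j=A_j'$ and $B_j=B_j'$. Since $A_j(s^*)>0$, the difference $m-m'$ continues analytically to a neighborhood of $s^*$.

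Now subtract the two versions of (13), and eliminate $m(s)-m'(s)$ between two indices $i$ and $j$. The function

$$(s+1)\,(A_jB_i-A_iB_j)(s)\cdot\big\{(c-c')\,m(s-1)+c'\,(m-m')(s-1)\big\}$$

then agrees on $-1<\operatorname{Re}s<s^*$ with a function that is analytic on $-1<\operatorname{Re}s<s^*+2$. By the identity theorem, they also agree for $-1<\operatorname{Re}s<s^*+1$.

The term $(m-m')(s-1)$ continues to a neighborhood of $s^*+1$, while $m(s-1)$ does not. The coefficient of $m(s-1)$ must therefore vanish at $s^*+1$:

$$\Big(\frac{B_i}{A_i}-\frac{B_j}{A_j}\Big)(s^*+1)\cdot(c-c')=0\qquad\text{for all }i,j .$$

Lemma 1(2) gives $c=c'$.

*Case 2: $s^*=\infty$.* Put $t_j=c\cdot e_j$. Integrating the second limit of Lemma 2 along the segment from $0$ to $c/r$ gives

$$\log\frac{F_j(s,c/r)}{A_j(s)}=\frac sr\,\{t_j+o(1)\}\qquad\text{as }s,r\to\infty .$$

For any $\eta>0$ and all large $s$ and $r$, the ratio $\kappa_j(s,r)/A_j(s)$ thus lies between $(r+t_j-\eta)^s$ and $(r+t_j+\eta)^s$. On a bounded range of $r$ it is at most $K^s$. Consequently, for all integers $s\ge1$,

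$$\mathbb E(R+t_j-\eta)_+^s-K^s\le\frac{\mathbb EH_j^s}{A_j(s)}\le\mathbb E(R+t_j+\eta)_+^s+K^s.\tag{14}$$

Because $R$ is unbounded, $(\mathbb ER^s)^{1/s}\to\infty$. By (14) and Minkowski's inequality,

$$\big(\mathbb EH_{\delta,-}^s/\mathbb EH_{\delta,+}^s\big)^{1/s}\to\bar h_{\delta,-}/\bar h_{\delta,+}.$$

The limit is strictly increasing in $k_\delta$. Hence $k_\delta=k_\delta'$, and the two models have the same $A_j$ and $e_j$.

For random variables with all moments finite, write $N\preceq N'$ if there is a $K$ such that $\mathbb EN_+^s\le\mathbb E(N')_+^s+K^s$ for all integers $s\ge1$. This relation is transitive. It is also preserved by adding a constant $b\ge0$ to both sides, since the binomial theorem gives

$$\mathbb E(N+b)_+^s\le\mathbb E(N'_++b)^s+(K+b)^s\le\mathbb E(N'+b)_+^s+b^s+(K+b)^s .$$

By (14), for any $i,j$,

$$R+t_j-\eta\preceq R'+t_j'+\eta,\qquad R'+t_i'-\eta\preceq R+t_i+\eta .$$

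For large $b$, we deduce that

$$R+b+(t_j-t_j')-2\eta\ \preceq\ R'+b\ \preceq\ R+b+(t_i-t_i')+2\eta .$$

However, $R+b_1\preceq R+b_2$ is impossible for $b_1>b_2\ge0$. Indeed,

$$\mathbb E(R+b_1)^s-\mathbb E(R+b_2)^s\ge(b_1-b_2)\,\mathbb ER^{s-1},$$

and the right side grows faster than any $K^s$. Thus $t_j-t_j'\le t_i-t_i'+4\eta$.

Since $i$, $j$ and $\eta$ are arbitrary, $(c-c')\cdot e_j$ does not depend on $j$. The points $e_j$ are not collinear, so $c=c'$. ∎

### Proof of Theorem 2

Let $P^*$ be the true law of $O$. As $R>0$, we have $\mathbb P(T=C)=0$, so $P_{\hat\gamma,\theta^*,\Pi^*}\to P^*$ weakly in probability. The empirical law also converges to $P^*$. Hence so does $P_{\hat\gamma,\tilde\theta,\tilde\Pi}$.

It therefore suffices to consider deterministic sequences with $\gamma_n\to\gamma^*$ and $P_{\gamma_n,\theta_n,\Pi_n}\to P^*$, and to show that $(\theta_n,\Pi_n)\to(\theta^*,\Pi^*)$.

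The laws of $(Y,W,Z)$ are tight. Applying (3) on compact sets of $(W,Z)$, and using the independence of $\omega$, shows that $(\Pi_n)$ is tight. Let $(\theta,\Pi)$ be a subsequential limit. The laws of $(T,C,W,Z)$ converge along this subsequence, so $(Y,W,Z)$ has its true law under $(\gamma^*,\theta,\Pi)$.

The true conditional law of $Y$ given $(W,Z)$ has no atoms. This forces $\Pi(R=0)=0$, so that $T\ne C$ almost surely in the limit. The continuous mapping theorem now applies to $\Delta$ as well, and gives $P_{\gamma^*,\theta,\Pi}=P^*$. By Theorem 1, applied conditionally on $(W,Z)$, and by (A2), we conclude that $(\theta,\Pi)=(\theta^*,\Pi^*)$. ∎

### Proof of Theorem 3

The main step concerns a single distribution.

**Claim.** *Let $R$ be unbounded, with $s^*>0$. If $\mathbb E\,\dot\psi_l(Y,\Delta;\xi)=0$ for all $l$ under $(\xi,G)$, then $\dot\xi=0$.*

*Step 1: reduction to powers.* By symmetry, we may assume that $\xi$ is interior to a ball $U$ of the covering on which $k_1>0$. For a function $\phi$ of $r$ that depends on $\xi$, put

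$$\mathcal L(\phi)=\mathbb E[\dot\phi(R)-\mathcal D\phi(R)].$$

By Lemma 5, $\mathcal L(\mathcal M_\xi q)=0$ for every $q$ in the countable family. For $q$ supported in a fixed compact set, (4) and (6) bound $|\dot\phi|+r^2|\partial_r\phi|$ by $K\|q\|_{C^1}$. By (10), the equality extends to every admissible $q$. After translating $Y$ and enlarging $y_1$, we may also assume that $c_1=0$ at the given $\xi$.

Let $\chi$ be smooth and nondecreasing, zero up to a point beyond $\max\{y_1,r_0\}$, and equal to 1 near infinity. Take $0<\sigma=\operatorname{Re}s<s^*$, and let $q$ be the function $H_j^s\chi(H_j)$ of $(Y,\Delta)$.

The truncations $q\cdot\{1-\chi(H_j/N)\}$ are admissible. By (4), their means over circles satisfy $|\dot\phi|+r|\partial_r\phi|\le Kr^\sigma$ uniformly in $N\ge1$. This uses $\mathbb E\,h_j(\omega)^{\sigma-1}<\infty$. On any bounded range of $r$, the truncation has no effect once $N$ is large. Thus (10) and dominated convergence give $\mathcal L(\mathcal M_\xi q)=0$.

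Write $\mathcal M_\xi q=\chi(r)\kappa_j(s,r)-\zeta_j(s,r)$. For $r$ beyond a fixed threshold, (6) gives

$$\zeta_j(s,r)=\int_0^\infty t^s\{1-\chi(t)\}\,p_\delta(\pm t,r)\,dt .$$

Hence $|\dot\zeta_j|+r^2|\partial_r\zeta_j|$ is bounded in $r$. The bound is locally uniform in $\operatorname{Re}s>0$, and it is at most $K^s$ for real $s\ge1$. Since $\mathcal L(\chi\kappa_j)=\mathcal L(\zeta_j)$, it follows from (10) that

$$\mathcal L(\chi\kappa_j)\ \text{ continues analytically to }\operatorname{Re}s>0\text{ and is }O(K^s)\text{ for real }s\ge1.\tag{15}$$

*Step 2: the case $s^*<\infty$.* Let $m(s)=\mathbb E[R^s\chi(R)]$ and $v(s)=\mathbb E[\mathcal D(r^s\chi)(R)]$. By Landau's theorem, $m$ is singular at $s^*$. By (5) and Lemma 1,

$$\chi\kappa_j=A_j(s)\,r^s\chi+\phi_j,\qquad\partial_r\phi_j=O(r^{\sigma-2}),\qquad \dot\kappa_j=\dot A_j(s)\,r^s+O(r^{\sigma-1}).$$

In particular, $\bar\phi_j=O\{(1+r^{\sigma-1})\log r\}$. By (10), $\mathbb E[\mathcal D\phi_j(R)]$ is analytic for $0<\sigma<s^*+1$.

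By (15), $\dot A_jm-A_jv$ therefore continues to that strip. Eliminate $v$ between $j=(\delta,+)$ and $j=(\delta,-)$. The singularity of $m$ forces

$$\dot A_{\delta,-}/A_{\delta,-}=\dot A_{\delta,+}/A_{\delta,+}\quad\text{at }s^*.$$

Lemma 1(1) gives $\dot k_0=\dot k_1=0$.

The last term of (10) is now absent, so $\mathbb E[\mathcal D\phi_j(R)]$ is analytic for $0<\sigma<s^*+2$. Moreover,

$$\dot\kappa_j=(s+1)(B_j\cdot\dot c)\,r^{s-1}+O(r^{\sigma-2}).$$

Thus $(s+1)(B_j\cdot\dot c)\,m(s-1)-A_jv$ continues to $0<\sigma<s^*+2$. Eliminating $v$ as in Case 1 of Theorem 1 gives $(B_i/A_i-B_j/A_j)(s^*+1)\cdot\dot c=0$ for all $i,j$. By Lemma 1(2), $\dot c=0$.

*Step 3: the case $s^*=\infty$.* Let $s$ be real, and let $o(1)$ refer to $s,r\to\infty$. By Lemma 2, for large $s$ and $r$,

$$\kappa_j\ge(r/2)^s,\qquad \partial_r\kappa_j=(s/r)\{1+o(1)\}\kappa_j>0 .$$

The variation of $\chi\kappa_j$ on $[0,r]$ is therefore at most $\kappa_j+K^s$. Lemma 2 and (10) yield

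$$\dot\kappa_j-\mathcal D(\chi\kappa_j)=\dot k_\delta\,\partial_{k_\delta}\kappa_j+\frac{s\kappa_j}{r}\big\{\dot c\cdot(e_j-e_{1,+})+o(1)\big\}+O(|\dot k_1|\kappa_j)+O(K^s),\tag{16}$$

where $\partial_{k_\delta}\kappa_j=s\kappa_j\{\mp|(e_j)_2|/\bar h_j+o(1)\}$.

Bounded ranges of $r$ contribute $O(K^s)$ to $\mathcal L(\chi\kappa_j)$, and $\mathbb ER^{s-1}$ grows faster than any $K^s$. So (15) is contradicted whenever (16), apart from its last term, has a fixed sign and absolute value at least $(r/K)^{s-1}$ for all large $s$ and $r$. The same is true of a sum of two such expressions. We apply this observation repeatedly.

First take $j=(1,-)$. Since $k_1>0$, we have $(e_j)_2\ne0$. If $\dot k_1\ne0$, the first term of (16) dominates, which is a contradiction. Hence $\dot k_1=0$, and the second term then gives

$$\dot c\cdot(e_{1,-}-e_{1,+})=0.\tag{17}$$

If $k_0\ne0$, one of $e_{0,+},e_{0,-}$ has a nonzero second coordinate, and the same argument gives $\dot k_0=0$. Taking $j=(0,-)$ then gives $\dot c\cdot(e_{0,-}-e_{1,+})=0$. The three points are not collinear, so this and (17) imply $\dot c=0$.

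If $k_0=0$, recall that $c_1=0$. Reflection of the first coordinate shows that $\kappa_{0,+}=\kappa_{0,-}$ and $\partial_{k_0}\kappa_{0,+}=-\partial_{k_0}\kappa_{0,-}$. Adding (16) for these two indices leaves

$$\frac{s\kappa_{0,+}}{r}\{-2\dot c_1+o(1)\}+O(K^s).$$

Hence $\dot c_1=0$, and (17) gives $\dot c=0$. Now $\mathcal D=0$ by (10), and $\dot\kappa_{0,-}=\dot k_0\,\partial_{k_0}\kappa_{0,-}$ exactly. By (8), $\partial_{k_0}\kappa_{0,-}\ge(r/K)^s$, so $\dot k_0=0$. This proves the claim.

*Step 4: the rank of $\Omega_\theta$.* Suppose that $\Omega_\theta t=0$. Let $\dot\xi(W,Z)$ be the derivative of $\xi(W,Z;\gamma^*,\theta)$ at $\theta^*$ in the direction $t$. Since the rational boxes generate the Borel sets,

$$\mathbb E[\nabla_\xi\psi_l\mid W,Z]\cdot\dot\xi(W,Z)=0\quad\text{almost surely, for all }l .$$

By (A1), (A5) and (3), the claim applies to almost every conditional law. Hence $\dot\xi(W,Z)=0$ almost surely. The components of $t$ that correspond to $k_0,k_1$ therefore vanish, and so do the derivatives of both regression functions in (1). By (A2), $t=0$.

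*Step 5: the limit distribution.* We have $\mathbb E\Psi(O,\gamma^*,\theta^*)=0$ by Lemma 5. The components of $\Psi$ and $\nabla\Psi$ are continuous in the parameters and have summable integrable envelopes. Their sample means thus converge uniformly on $\Gamma\times\Theta$, in the $\ell^2$ norm.

By Step 4, $\|\mathbb E\Psi(O,\gamma^*,\theta)\|\ge|\theta-\theta^*|/K$ on a small closed ball around $\theta^*$. A minimizer of $\|\bar\Psi(\hat\gamma,\cdot)\|^2$ over this ball is therefore consistent, and it is a stationary point with probability tending to one. Since $\tilde\theta$ is consistent, so is the nearest stationary point $\hat\theta$.

Finally, $\|\bar\Psi(\gamma^*,\theta^*)\|=O_p(n^{-1/2})$ because $\Psi$ is bounded and centered. Expanding the last factor in $\nabla_\theta\bar\Psi(\hat\gamma,\hat\theta)^\top\bar\Psi(\hat\gamma,\hat\theta)=0$ around $(\gamma^*,\theta^*)$, and using (A5), gives

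$$\sqrt n(\hat\theta-\theta^*)=-(\Omega_\theta^\top\Omega_\theta)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Omega_\theta^\top\big\{\Psi(O_i,\gamma^*,\theta^*)+\Omega_\gamma\,\iota(W_i,Z_i)\big\}+o_p(1).$$

The central limit theorem completes the proof. ∎
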